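# On the undecidability of strong optimality under the refined maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** For affine control systems with a polyhedral set of controls, the refined maximum principle of Ferreira and Smirnov guarantees weak local optimality. We show that no algorithmically verifiable condition can complete it to a criterion of strong local optimality. We give one polynomial system with three controls, and one control whose components switch once and simultaneously, for which strong local optimality is a $\Sigma^0_2$-complete property of the terminal cost, although the refined maximum principle holds. With more controls, even cubic growth of the cost is undecidable. In the opposite direction, consider problems with a free right end point that satisfy the refined maximum principle. Strong local optimality reduces to a finite-dimensional problem if the control set is a box and at most two switching functions vanish simultaneously (at most one at the ends of the time interval). Quadratic growth reduces to finitely many quadratic forms for every polyhedron. Both tests are decidable for triangular polynomial systems with rational data.

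2020 *Mathematics Subject Classification.* 49K15, 49K30, 03D35.

*Key words and phrases.* Pontryagin's maximum principle, sufficient condition, bang-bang control, multiple switching, undecidability.

## 1. Introduction

This work concerns the question of whether a given trajectory satisfying Pontryagin's maximum principle is locally optimal. For affine control systems with a polyhedral set of controls, Ferreira and Smirnov [7] found a first order answer: their *refined maximum principle* implies weak local optimality. However, a weak neighbourhood of a bang-bang control does not allow even a shift of a switching instant, and an example in [7] shows that the conclusion fails in $L_1$. One would like to know what must be added to the refined maximum principle to characterize strong local optimality.

The known sufficient conditions are of second order and test a finite-dimensional problem in the switching instants. For simple switchings see Agrachev, Stefani and Zezza [4], Osmolovskii and Maurer [13], and the recent extension to piecewise regular extremals by Agrachev and Motta [3]. Sarychev [15] treated multiple switchings under a commutativity assumption. Poggiolini and Spadini [14] treated a double switching without it. One could hope that further multiplicities and higher orders would eventually close the gap between necessary and sufficient conditions.

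We prove that this is impossible, already for a triple switching. Theorem 3.3 gives one explicitly integrable polynomial system with three controls, one control with a single switching instant, and a sequence of polynomial terminal costs. The refined maximum principle holds for every cost, but the set of costs for which the control is a strong local minimizer is $\Sigma^0_2$-complete. Hence every effective family of sufficient conditions misses some minimizers, and every effective family of necessary conditions accepts some non-minimizers. Theorem 4.2 shows that, with more controls, undecidability appears at the third order of growth of the cost.

Neither "three" can be replaced by "two", in the following sense. Assume the refined maximum principle and a free right end point. If a certain Lie bracket is nonzero on the maximizing edges of the control polyhedron, then strong local optimality can be tested on controls with an explicitly bounded number of switchings, however degenerate the second variation is (Theorem 5.1). For a box this is automatic when switchings are at most double and at most one switching function vanishes at each end of the time interval. Quadratic growth can be tested, for every polyhedron and every multiplicity, on finitely many quadratic forms (Theorem 5.4). For the class of polynomial problems used in the negative results, these two tests are algorithms. We do not treat end point or state constraints.

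In finite dimensions, local minimality of a polynomial is hard to test [12] but decidable [17]. Other undecidable problems of control theory are surveyed in [6]. We borrow several ideas. Differential equations were used to single out the integers in [1], and Hilbert's tenth problem was applied to inequalities between densities in [9]. Machines were simulated by piecewise constant velocities in [5]. Bounding the number of switchings through the second variation goes back to [2]. The merging of equal arcs in Theorem 5.4 is the device used by Haim-Kislev [8] for closed characteristics on polytopes.

## 2. Preliminary considerations

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $|\cdot|_p$ for the $L_p$-norm, $A^*$ for the transpose, and meas for Lebesgue measure. The symbol (const) stands for positive constants that depend only on the problem and the reference process. Consider the problem

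$$J(u)=\phi(x(T))\to\inf, \tag{2.1}$$
$$\dot x=f(t,x)+g(t,x)u,\quad u\in U,\quad x(0)=x_0. \tag{2.2}$$

The functions $\phi,f,g$ are twice continuously differentiable. The set $U\subset R^m$ is a bounded convex polyhedron with vertex set $V$, $|V|\ge2$. We put $f_v=f+gv$. A control is *bang-bang* if it is piecewise constant with values in $V$.

A control $\hat u$ with trajectory $\hat x$ is a *strong local minimizer* if there is $\epsilon>0$ such that $J(u)\ge J(\hat u)$ whenever $|x-\hat x|_\infty<\epsilon$. It has *quadratic*, respectively *cubic*, *growth* if in such a neighbourhood
$$J(u)\ge J(\hat u)+(\text{const})|u-\hat u|_1^\kappa$$
with $\kappa=2$, respectively $\kappa=3$.

Let $p$ solve the adjoint problem
$$\dot p=-(\nabla_xf_{\hat u(t)}(t,\hat x))^*p,\qquad p(T)=-\nabla\phi(\hat x(T)).$$
The components of $q(t)=g(t,\hat x(t))^*p(t)$ are the *switching functions*. Set
$$\Delta(t,v)=\langle q(t),\hat u(t)-v\rangle .$$
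The derivative of $J$ at $\hat u$ is represented by $-q$. By Gronwall's inequality, the corresponding function for a control at small $L_1$-distance $d$ from $\hat u$ is $-q+O(d)$, uniformly in $t$. Integrating along a segment, we obtain
$$J(u)-J(u')=\int_0^T\big(\Delta(t,u(t))-\Delta(t,u'(t))\big)dt+O(d\,|u-u'|_1) \tag{2.3}$$
for all controls $u,u'$ within distance $d$ of $\hat u$.

Following [7], $\hat u$ satisfies the *refined maximum principle* if there are a measurable $\sigma\ge0$ and $\gamma>0$ such that

1. $\Delta(t,v)\ge\sigma(t)|v-\hat u(t)|$ for all $v\in U$ and almost all $t$;
2. $\operatorname{meas}\{\sigma<a\}\le\gamma a$ for all small $a>0$;
3. $\operatorname{meas}\{\sigma=a\}=0$ for all $a>0$.

By [7, Theorem 3.3], such a control minimizes $J$ in an $L_\infty$-neighbourhood.

**Lemma 2.1.** *The refined maximum principle holds if and only if $\hat u$ is bang-bang, up to a null set, and*
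$$\Delta(t,v)\ge(\text{const})\operatorname{dist}(t,\Theta)\,|v-\hat u(t)|,\qquad v\in U, \tag{2.4}$$
*where $\Theta=\{0=t_0<t_1<\dots<t_L=T\}$ consists of $0$, $T$ and the switching instants.*

*Proof.* If (2.4) holds, take $\sigma=(\text{const})\operatorname{dist}(\cdot,\Theta)$.

Conversely, let $\rho(t)$ be the difference between the two largest of the numbers $\langle q(t),v\rangle$, $v\in V$. Where $\sigma>0$, the point $\hat u(t)$ is the only maximizer, hence a vertex, and $\rho\ge(\text{const})\sigma$. Thus $\operatorname{meas}\{\rho<a\}=O(a)$. Since $\rho$ is Lipschitz, each of its zeros contributes at least $(\text{const})a$ to this measure. So there are finitely many zeros.

On each closed interval into which they divide $[0,T]$, the control is almost everywhere a fixed vertex. For any other vertex $v$, the function $\Delta(\cdot,v)\ge\rho$ is continuously differentiable there and positive in the interior. If it vanished at an end point together with its derivative, then $\operatorname{meas}\{\rho<a\}/a$ would tend to infinity. This proves (2.4) for vertices, and shows that every interior zero of $\rho$ is a switching instant. Convexity gives (2.4) for all $v\in U$. □

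**Lemma 2.2.** *Assume the refined maximum principle. In the definitions of strong local minimizer and of growth, one may replace $|x-\hat x|_\infty$ by $|u-\hat u|_1$. It also suffices to test bang-bang controls with rational switching instants.*

*Proof.* By Gronwall's inequality, $|u-\hat u|_1\to0$ implies $|x-\hat x|_\infty\to0$. Conversely, integration by parts gives
$$\int_0^T\Delta(t,u(t))dt=-\int_0^T\langle p,\dot x-\dot{\hat x}\rangle dt+O(|x-\hat x|_\infty)=O(|x-\hat x|_\infty).$$
So, by (2.4), $|x-\hat x|_\infty\to0$ implies $|u-\hat u|_1\to0$.

Every control is a weak limit of bang-bang controls with rational switching instants. The trajectories then converge uniformly, and the $L_1$-norm is weakly lower semicontinuous. This gives the last assertion. □

**Rational problems.** We call (2.1)–(2.2), together with $\hat u$, a *rational problem* if

- $T$, $x_0$ and the vertices of $U$ are rational, and $\phi,f,g$ are polynomials with rational coefficients;
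- the system is *triangular*, that is, $\dot x_i$ depends only on $t,u,x_1,\dots,x_{i-1}$;
- $\hat u$ is bang-bang with rational switching instants.

Such a system is integrated by successive quadratures. The functions $\hat x$ and $p$ are piecewise polynomial. For a given sequence of vertices, $J$ is a computable rational polynomial in the switching instants. Tarski's theorem [17] states that the first order theory of the ordered field of real numbers is decidable. Together with Lemma 2.1, it shows that the refined maximum principle is decidable for rational problems.

A set of natural numbers is $\Sigma^0_2$ if it has the form $\{e:\exists i\,\forall j\ R(e,i,j)\}$ with $R$ decidable. It is $\Sigma^0_2$*-complete* if, in addition, every $\Sigma^0_2$ set is its preimage under a computable map. Neither a complete set nor its complement is recursively enumerable.

Let $W_0,W_1,\dots$ be the standard list of recursively enumerable sets of natural numbers. We use two classical facts.

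**(F1)** The set $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [16, Chapter IV].

**(F2)** There is a polynomial $\Gamma(e,z_0,\dots,z_k)$ with integer coefficients such that, for natural $e$ and integer $z_0$, the equation $\Gamma=0$ has a solution in integers $z_1,\dots,z_k$ if and only if $z_0\in W_e$. This is the Davis–Putnam–Robinson–Matiyasevich theorem [10], combined with the four squares theorem.

## 3. Triple switching

In this section and the next, $T=2$, $x_0=0$, $U=[0,1]^m$ with $m\ge3$, and
$$\hat u(t)=(0,\dots,0)\ \text{ for }t<1,\qquad \hat u(t)=(1,\dots,1)\ \text{ for }t>1. \tag{3.1}$$
Put $y_j(t)=\int_0^tu_j\,ds$ and
$$I_{ij}(u)=\int_0^2(1-u_i)y_j\,dt=\iint_{s<t}u_j(s)(1-u_i(t))\,ds\,dt,$$
$$I(u)=\sum_{j=1}^m\big(I_{1j}(u)+I_{jm}(u)\big)+(y_1(2)-1)^2. \tag{3.2}$$
This nonnegative functional is a terminal cost for a triangular system whose states are the $y_j$ and one more integral.

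A *block control of length* $r\in[0,1]$ is a control that coincides with $\hat u$ outside the *block* $[1,1+r]$ and has $u_1=1$, $u_m=0$ on the block. Its other components are arbitrary on the block. Every term of (3.2) vanishes on block controls.

**Main inequality.** The functional $I$ confines the control to a block and leaves it free there.

**Lemma 3.1.** (a) *For every control $u$ there is a block control $\tilde u$, with $\tilde u_j=u_j$ on its block for $1<j<m$, such that*
$$|u-\tilde u|_1^2\le(\text{const})\,I(u). \tag{3.3}$$
(b) *If the cost of a problem satisfies $J(u)=I(u)+O(|u-\hat u|_1^2)$, then $\hat u$ satisfies the refined maximum principle with $\sigma(t)=|t-1|$.*

*Proof.* (a) Put $\epsilon=\sqrt{I(u)}$ and $s_j=2-y_j(2)$. The integrals $\int_0^{s_j}u_j\,dt$ and $\int_{s_j}^2(1-u_j)dt$ have a common value $\epsilon_j$, and $I_{jj}\ge\epsilon_j^2$. Hence $\epsilon_1$, $\epsilon_m$ and $|s_1-1|$ are at most $\epsilon$.

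Let $h=y_j(s_1)$. Since $y_j\ge h/2$ on $[s_1-h/2,s_1]$, we have
$$\epsilon^2\ge I_{1j}\ge\frac h2\Big(\frac h2-\epsilon\Big).$$
This gives the first of the inequalities
$$\int_0^{s_1}u_j\,dt\le4\epsilon,\qquad\int_{s_m}^2(1-u_j)\,dt\le4\epsilon,\qquad j=1,\dots,m.$$
The second follows in the same way after the substitution $u_j(t)\mapsto1-u_j(2-t)$, which turns $I_{ij}$ into $I_{ji}$.

The first inequality with $j=m$ yields $s_1-s_m-\epsilon_m\le4\epsilon$, so $s_m\ge1-6\epsilon$. Take $r=\max\{0,s_m-1\}$ and the corresponding $\tilde u$. Then every component of $u-\tilde u$ has $L_1$-norm at most $9\epsilon$.

(b) Let $\bar u=u-\hat u$. Its components are nonnegative for $t<1$ and nonpositive for $t>1$. So the derivative of $I_{ij}$ at $\hat u$ in the direction $\bar u$ is
$$\int_0^1|t-1|\,|\bar u_j|\,dt+\int_1^2|t-1|\,|\bar u_i|\,dt. \tag{3.4}$$
In (3.2), every index occurs both as a first and as a second index. Comparing with (2.3), we get $\Delta(t,v)\ge|t-1|\sum_j|v_j-\hat u_j(t)|$. □

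To act only on the block we use the inputs
$$\chi=u_1-u_m,\qquad w_j=u_{j+1}-u_m,\quad j=1,\dots,m-2.$$
They are linear in $u$ and vanish along $\hat u$. For a block control they vanish outside the block. On the block, $\chi=1$ and the $w_j$ are arbitrary functions with values in $[0,1]$.

A *block system* is a triangular polynomial system with rational coefficients and zero initial state, whose right-hand side is linear homogeneous in $(\chi,w)$. Its final state is a Lipschitz function of $u$ in the $L_1$-norm and is zero at $\hat u$.

**Integers from a scalar control.** Let $m=3$, so that there is one free input $w=w_1$.

**Lemma 3.2.** *There are a block system and two rational polynomials $D$ and $E_e$ in its final state, both zero at $\hat u$, with $E_e$ polynomial also in $e$, such that:*

(a) *if $W_e$ is finite, then $E_e\ge D\ge0$ for all sufficiently short block controls;*

(b) *if $W_e$ is infinite, then $E_e=0<D$ for some arbitrarily short block controls.*

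*Proof.* Let $P_n$ be the Legendre polynomials on $[0,1]$. They have rational coefficients, $\int_0^1P_n^2\,d\xi=1/(2n+1)$, and
$$\mathcal LP_n=\lambda_nP_n,\qquad\text{where}\quad \mathcal LY=-\tfrac12\big(\xi(1-\xi)Y'\big)',\quad\lambda_n=\tfrac12n(n+1).$$

Take $\Gamma$ and $k$ from (F2), and let $K=6(k+1)$. For $\mu\in R^K$ define $z(\mu)=(z_0(\mu),\dots,z_k(\mu))$ by
$$z_i(\mu)=(\mu_{6i+1}-\mu_{6i+2})-(\mu_{6i+3}-\mu_{6i+4})-(\mu_{6i+5}-\mu_{6i+6}).$$
If $\mu=(\lambda_{n_1},\dots,\lambda_{n_K})$, then $z(\mu)$ is an integer vector. Conversely, every integer vector arises in this way with distinct and arbitrarily large $n_1,\dots,n_K$. Indeed, $\lambda_n-\lambda_{n-1}=n$, and every integer is of the form $n-n'-n''$ with $n,n',n''$ large and far apart.

Define
$$Z(\mu)=\prod_{i<j}(\mu_i-\mu_j)^2,\qquad Q_e(r,\mu)=\prod_\pi4\Big(\Gamma(e,z(\pi\mu))^2+\big(rz_0(\pi\mu)-1\big)^2\Big),$$
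where $\pi$ runs over all permutations of the coordinates. Both polynomials are symmetric in $\mu$. Let $d_0$ bound the degree of $ZQ_e$ in each $\mu_i$, for all $e$, and put $N=2d_0+1$.

The block system is
$$\dot s=\chi,\qquad\dot X_1=2w-\chi,\qquad\dot X_{i+1}=\chi X_i\quad(1\le i<N),$$
$$\dot G_l=\chi s^lX_N,\qquad\dot G_{il}=\chi s^lX_iX_N\quad(0\le l<N,\ 1\le i\le N).$$

Consider a block control of length $r=s(2)>0$, and put $Y(\xi)=r^{-N}X_N(1+r\xi)$ for $\xi\in[0,1]$. Then $Y$ is the $N$-fold primitive, with zero initial data, of the function $2w(1+r\xi)-1$. This function can be any measurable function with values in $[-1,1]$. Moreover $Y^{(i)}(\xi)=r^{i-N}X_{N-i}(1+r\xi)$ for $i<N$. Set
$$\omega_n=(2n+1)\Big(\int_0^1YP_n\,d\xi\Big)^2,\qquad M_j=\sum_{n\ge N}\lambda_n^j\omega_n,\quad0\le j\le d_0.$$

The function $Y$ is of class $C^{2d_0}$. The operator $\mathcal L$ is symmetric on $C^2[0,1]$, because $\xi(1-\xi)$ vanishes at both ends. By Parseval's identity the series $M_j$ converge, and
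$$M_j=\int_0^1Y\mathcal L^jY\,d\xi-\sum_{n<N}\lambda_n^j\omega_n .$$
Therefore each $M_j$ is a rational polynomial in $1/r$ and the final values of $G_l$ and $G_{il}$.

Now define
$$D=r^\nu\sum Z(\mu)\,\omega_{n_1}\cdots\omega_{n_K},\qquad E_e=r^\nu\sum Z(\mu)Q_e(r,\mu)\,\omega_{n_1}\cdots\omega_{n_K}, \tag{3.5}$$
where $\mu=(\lambda_{n_1},\dots,\lambda_{n_K})$ and the sums run over all $n_1,\dots,n_K\ge N$. Expanding $Z$ and $ZQ_e$ into monomials shows that the sums converge absolutely and are polynomials in $e,r,M_0,\dots,M_{d_0}$. So for a large integer $\nu$, independent of $e$, both $D$ and $E_e$ are polynomials in the final state, divisible by $s(2)$. These polynomials define $D$ and $E_e$ for all controls.

(a) Let $W_e\subset[0,B]$, $B\ge1$, and let $r\le1/(2B)$. At an integer vector $z$, either $\Gamma^2\ge1$, or $z_0\in W_e$ and then $(rz_0-1)^2\ge1/4$. Hence $Q_e\ge1$ in every term of (3.5), and $E_e\ge D\ge0$.

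(b) Take any positive $z_0\in W_e$, complete it to an integer zero $z$ of $\Gamma(e,\cdot)$, and put $r=1/z_0$. Represent $z$ by distinct indices $n_1,\dots,n_K\ge N$. Choose $w$ so that
$$Y^{(N)}=\epsilon\,(P_{n_1}+\dots+P_{n_K})^{(N)},$$
which is possible for small $\epsilon>0$. Then $Y$ differs from $\epsilon\sum_i P_{n_i}$ by a polynomial of degree less than $N$. So, among the indices $n\ge N$, the weight $\omega_n$ is positive exactly for $n_1,\dots,n_K$. Because of the factor $Z$, only the permutations of $(n_1,\dots,n_K)$ contribute to (3.5). On all of them $Q_e=0$ and $Z>0$. □

**Undecidability of strong optimality.** We can now prove the main result.

**Theorem 3.3.** *There are a triangular polynomial control system with $U=[0,1]^3$ and a polynomial $\phi(e,x)$, all with rational coefficients, with the following property. For every natural $e$, the control (3.1) satisfies the refined maximum principle for the terminal cost $\phi(e,\cdot)$, and it is a strong local minimizer if and only if $W_e$ is finite.*

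*Consequently, strong local optimality in rational problems satisfying the refined maximum principle is $\Sigma^0_2$-complete.*

*Proof.* Join the system for $I$ to the block system of Lemma 3.2, and put
$$J=I+E_e^2-D^4 .$$
We have $J(\hat u)=0$, and $D$ and $E_e$ are $O(|u-\hat u|_1)$. So the refined maximum principle follows from Lemma 3.1(b).

If $W_e$ is infinite, then $J<0$ on arbitrarily short block controls. Hence $\hat u$ is not a strong local minimizer.

Let $W_e$ be finite, and suppose that $J(u)<0$ for a control $u$ close to $\hat u$ in $L_1$. Then
$$D(u)\ne0,\qquad I(u)<D(u)^4,\qquad|E_e(u)|<D(u)^2.$$
Lemma 3.1(a) gives a block control $\tilde u$ with $|u-\tilde u|_1\le(\text{const})D(u)^2$. It is close to $\hat u$, so its block is short and $0\le D(\tilde u)\le E_e(\tilde u)$. Since $D$ and $E_e$ are Lipschitz,
$$|D(u)|\le E_e(\tilde u)+(\text{const})D(u)^2\le|E_e(u)|+(\text{const})D(u)^2\le(\text{const})D(u)^2 .$$
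This is impossible for small nonzero $D(u)$. By Lemma 2.2, $\hat u$ is a strong local minimizer.

Hardness now follows from (F1). By Lemma 2.2, strong local optimality means that there exists a rational $\epsilon>0$ such that $J(u)\ge J(\hat u)$ for all bang-bang controls with rational switching instants and $\operatorname{meas}\{u\ne\hat u\}<\epsilon$. For rational problems this is a $\Sigma^0_2$ statement. □

By an *effective sufficient condition* we mean an algorithm that stops only on problems in which $\hat u$ is a strong local minimizer. By an *effective necessary condition* we mean an algorithm that stops, reporting a violation, only on problems in which it is not. Any computably listed hierarchy of tests of increasing order, each requiring a finite computation, is a single condition in this sense.

**Corollary 3.4.** *Among the problems of Theorem 3.3, every effective sufficient condition misses infinitely many strong local minimizers. Every effective necessary condition is satisfied in infinitely many problems in which $\hat u$ is not a strong local minimizer.*

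*Proof.* Otherwise the set in (F1), or its complement, would be the union of a recursively enumerable set and a finite set. □

## 4. Cubic growth

The costs of Theorem 3.3 differ from $I$ only at a very high order. We now show that the third order is enough if more controls are allowed.

**Machines and paths.** A two-counter machine is a finite list of instructions of three kinds:

- add one to a given counter and go to a given instruction;
- if a given counter is zero go to one instruction, otherwise subtract one from it and go to another;
- stop.

By Minsky's theorem [11, Chapter 14], we can fix a machine for which it is undecidable whether it stops when started with counters $(e,0)$.

**Lemma 4.1.** *There are rational vectors $\beta_1,\dots,\beta_k$, coordinate projections $\Pi_1,\dots,\Pi_k$ and a computable sequence of rational vectors $\zeta_e$ such that the machine runs forever from $(e,0)$ if and only if the problem*
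$$\zeta'=\sum_jw_j\beta_j,\quad w_j\in[0,1],\quad w_j\Pi_j\zeta=0\ \text{ a.e.},\qquad\zeta(0)=\zeta_e,\quad\zeta(1)=0 \tag{4.1}$$
*has a solution.*

*Proof.* We construct a finite directed graph. Each arrow $j$ carries a factor $\gamma_j\in\{1,\frac12\}$, an integer increment $\delta_j\in R^3$, and possibly a test "$z_i=0$". Unless stated otherwise, $\gamma_j=1$, $\delta_j=0$ and there is no test.

A *configuration* is a triple $(\nu,\rho,z)$, where $\nu$ is a node, $\rho>0$ is the current unit, and $z\in R^3$. An arrow $j$ from $\nu$ to $\nu'$ can be taken if its test holds. This takes time $\rho$ and leads to $(\nu',\gamma_j\rho,z+\rho\delta_j)$. We denote unit coordinate vectors by $\mathbf e_i$ and $\mathbf e_\nu$.

The *halving routine* begins with an arrow of factor $\frac12$. Then, for $i=1,2$ in turn, it passes through two nodes. The first has a loop with increment $\mathbf e_3-2\mathbf e_i$ and an exit arrow with test $z_i=0$. The second has a loop with increment $\mathbf e_i-\mathbf e_3$ and an exit arrow with test $z_3=0$.

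Suppose the routine is entered with $z=\rho(n_1,n_2,0)$, where $n_1,n_2$ are integers. It can be completed if and only if $n_1,n_2\ge0$. In that case there is exactly one way to complete it. This uses $5+2(n_1+n_2)$ arrows and ends with unit $\rho/2$ and $z=\frac\rho2(n_1,n_2,0)$.

Take a node for each instruction. An addition to counter $i$ is an arrow with increment $\mathbf e_i$. A branching instruction gives two arrows, one with test $z_i=0$ and one with increment $-\mathbf e_i$. Each of these arrows leads to the appropriate next instruction through its own copy of the halving routine. No arrow leaves a stop instruction. Finally, subdivide every arrow into three, the first of which keeps the data. After this there are no loops, and two nodes are joined by at most one arrow, regardless of direction.

Start at the first instruction with unit $\rho_0=1/(60+12e)$ and $z=\rho_0(e,0,0)$. A subtraction from an empty counter prevents completion of the next routine. Therefore a run in which the unit tends to zero exists if and only if the machine runs forever. Along such a run $z\to0$, and the total time is at most
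$$3\rho_0\sum_{i\ge1}2^{1-i}\big(6+2(e+i)\big)=1 .$$

Represent $(\nu,\rho,z)$ by the vector $\zeta=(\rho\mathbf e_\nu,z)$, which has one coordinate for each node and three more. Let $\zeta_e$ represent the initial configuration. For an arrow $j$ from $\nu$ to $\nu'$ put
$$\beta_j=(\gamma_j\mathbf e_{\nu'}-\mathbf e_\nu,\ \delta_j).$$
Let $\Pi_j$ project onto the node coordinates other than $\nu,\nu'$, together with the tested coordinate of $z$, if there is one.

If the machine runs forever, follow the run with $w_j=1$ on the current arrow and then rest at zero. This solves (4.1).

Conversely, take a solution of (4.1). Using $\int\sum_jw_j$ as the new time, we may assume that $\sum_jw_j=1$ on a finite interval. Suppose that $\zeta(s_0)$ represents a configuration $(\nu,\rho,z)$.

Shortly after $s_0$ the coordinate $\nu$ is positive, so only arrows incident to $\nu$ can be used. For such an arrow $j$, the coordinate of its other end is a nonzero multiple of $Y_j(s)=\int_{s_0}^sw_j$. Hence $w_iY_j=0$ for any two distinct arrows $i,j$ incident to $\nu$, and so $(Y_iY_j)'=0$. Thus exactly one arrow $j$ is used shortly after $s_0$. No other arrow can be used while the coordinates of both ends of $j$ are nonzero.

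If $j$ enters $\nu$, the coordinate of its tail becomes negative and decreases, while that of $\nu$ increases. Then $j$ is used until the end and $\zeta$ does not reach zero. So $j$ leaves $\nu$. Its test holds at $s_0$ by continuity. It is used for time exactly $\rho$, during which $\zeta\neq0$, and this produces the next configuration.

By induction we obtain an infinite run of finite total time. Its unit tends to zero, so the machine runs forever. □

**Theorem 4.2.** *There are an integer $m$, a triangular system with $U=[0,1]^m$ and rational right-hand side of degree two in $x$, and a computable sequence of rational terminal costs $\phi_e$ of degree four, with the following properties. For every $e$, the control (3.1) satisfies the refined maximum principle. It has cubic growth if the machine stops from $(e,0)$, and it is not a strong local minimizer otherwise. In particular, cubic growth is undecidable for rational problems satisfying the refined maximum principle.*

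*Proof.* Let $m=k+2$, with $k$ from Lemma 4.1. Consider the block system
$$\dot s=\chi,\qquad\dot X=-\sum_jw_j\beta_j,\qquad\dot G=\sum_jw_j|\Pi_jX|^2$$
and the cost
$$J=I+A-s(2)^4,\qquad A=G(2)+s(2)\,|X(2)-s(2)\zeta_e|^2 .$$
The functional $A$ is the cubic form of a bounded trilinear form in $(\chi,w)\in L_1$. In particular, Lemma 3.1(b) applies.

Let $\mu_e\ge0$ be the minimum of $A$ over block controls of length one. It is attained, since $A$ is weakly continuous on this weakly compact set. By scaling, the minimum over block controls of length $r$ is $\mu_er^3$.

A block control of length one has $A=0$ exactly when $\zeta(\tau)=X(2-\tau)$, with the reversed inputs, solves (4.1). So if the machine runs forever, there are block controls of every length $r$ with $J=-r^4$, and $\hat u$ is not a strong local minimizer.

If the machine stops, then $\mu_e>0$. Let $d=|u-\hat u|_1$ be small. Choose a block control $\tilde u$, of length $r$, such that $\delta=|u-\tilde u|_1$ satisfies both (3.3) and $\delta\le d$. This is possible because $\hat u$ is itself a block control. Then
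$$d\le\delta+\sqrt m\,r,\qquad|A(u)-A(\tilde u)|=O(d^2\delta),\qquad s(2)=O(d).$$
Hence, for some $\kappa>0$,
$$J(u)\ge2\kappa\delta^2+\mu_er^3-O(d^2\delta)-O(d^4)\ge\kappa\delta^2+\mu_er^3-O(d^4)\ge(\text{const})d^3 .$$
Lemma 2.2 completes the proof. □

## 5. Decidable cases

We return to the general problem (2.1)–(2.2) and assume the refined maximum principle. For $t_l\in\Theta$, let $S_l$ be the set of vertices that maximize $\langle q(t_l),\cdot\rangle$. It is the vertex set of a face of $U$. It contains the value $a_l$ of $\hat u$ just before $t_l$ (if $l>0$) and the value $b_l$ just after $t_l$ (if $l<L$).

Consider the vector fields $F_v=(1,f_v)$ in the variables $(t,x)$. The bracket $[F_v,F_w]=\nabla F_wF_v-\nabla F_vF_w$ has zero time component, and we identify it with its $x$-component. Put
$$c_l(v,w)=\big\langle p(t_l),[F_v,F_w](t_l,\hat x(t_l))\big\rangle .$$
This function is skew-symmetric and affine in each argument.

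Along any trajectory and its adjoint function, at almost every instant at which the control equals $v$, we have
$$\frac d{dt}\langle p,f_w-f_v\rangle=\langle p,[F_v,F_w]\rangle . \tag{5.1}$$
So (2.4) implies
$$c_l(a_l,v)>0\ \text{ for }v\in S_l\setminus\{a_l\},\qquad c_l(v,b_l)>0\ \text{ for }v\in S_l\setminus\{b_l\}. \tag{5.2}$$

**Boundedly many switchings.** We say that the *edge condition* holds if $c_l(v,w)\ne0$ for every $l$ and every edge $[v,w]$ of $U$ with $v,w\in S_l$.

**Theorem 5.1.** *Assume the refined maximum principle and the edge condition. Then $\hat u$ is a strong local minimizer if and only if it is an $L_1$-local minimizer among bang-bang controls with at most $6L|V|^2$ switchings.*

*Proof.* Choose a vector function $n(t)$, constant on each interval $]t_l,t_{l+1}[$, such that $\hat u(t)$ is the only maximizer of $\langle n(t),\cdot\rangle$ on $U$. Let $\mathcal U_\delta$ be the set of controls with
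$$\int_0^T\langle n,\hat u-u\rangle dt\le\delta .$$
This integral lies between two positive multiples of $|u-\hat u|_1$. For small $\delta>0$, the cost attains its minimum on the convex weakly compact set $\mathcal U_\delta$ at some control $u$. By Lemma 2.2, it suffices to show that $u$ is bang-bang with at most $6L|V|^2$ switchings.

Let $x$ and $\tilde p$ be the trajectory and adjoint function of $u$. The derivative of $J$ at $u$ attains its minimum on $\mathcal U_\delta$ at $u$, and $\hat u$ satisfies the integral constraint strictly. Hence there is $\mu\ge0$ such that, for almost all $t$, the point $u(t)$ maximizes
$$H_v(t)=\langle\tilde p(t),f_v(t,x(t))\rangle+\mu\langle n(t),v\rangle$$
over $v\in U$. As $\delta\to0$, the pair $(x,\tilde p)$ tends uniformly to $(\hat x,p)$.

Choose $\eta$ small, and then $\delta$ small. Below, $o(1)$ denotes quantities that this choice makes uniformly as small as we wish. The term with $\mu$ favours $\hat u(t)$. Therefore $u=\hat u$ where $\operatorname{dist}(t,\Theta)\ge\eta$, and $u(t)\in\operatorname{co}S_l$ where $|t-t_l|\le\eta$.

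Let $\Lambda$ be one of the $2L$ intervals $[t_l-\eta,t_l]$, $[t_l,t_l+\eta]$ contained in $[0,T]$, and write $c=c_l$. On $\Lambda$ write $u=\sum_v\theta_v(t)v$, with measurable convex weights that are positive exactly on the vertices of the smallest face containing $u(t)$. The weights of maximal entropy have this property. We say that $v$ is *used* on an interval if $\theta_v>0$ on a subset of positive measure.

*Step 1. If $c(v,w)\ne0$, there are no four successive non-overlapping subintervals of $\Lambda$ on which $v,w,v,w$, respectively, are used.*

Suppose there are. Take a bounded function $\psi_1$ that is nonnegative with integral $1$ on the first interval, nonpositive with integral $-1$ on the third, and zero elsewhere. We can choose it to vanish outside a set on which $\theta_v$ is bounded away from zero. Choose $\psi_2$ in the same way for $w$ and the second and fourth intervals. On $\Lambda$ solve
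$$X'=\sum_z\theta_zF_z(X)+\alpha_1\psi_1F_v(X)+\alpha_2\psi_2F_w(X),$$
starting from the point $(t,x(t))$ at the left end.

For small $\alpha=(\alpha_1,\alpha_2)$, the coefficients of the fields are nonnegative, have positive sum, and have unchanged integrals. Taking the first component of $X$ as time, we obtain a trajectory of (2.2) on $\Lambda$ with the same value of $\int_\Lambda u\,dt$. Extended by $u$ outside $\Lambda$, its control $u_\alpha$ belongs to $\mathcal U_\delta$.

Let $\Psi_i$ be the primitive of $\psi_i$ that vanishes at both ends of $\Lambda$. Since $|\psi_i|_1=2$, the variational equations at $\alpha=0$ give
$$\partial_1X=\Psi_1F_v+o(1),\qquad\partial_2X=\Psi_2F_w+o(1),$$
with the fields evaluated at $(t_l,\hat x(t_l))$. We have $\int\psi_i\Psi_i=0$ and $\int\psi_2\Psi_1=-\int\psi_1\Psi_2=1$. So, at the right end of $\Lambda$, the derivatives $\partial_iX$ and $\partial_i^2X$ are $o(1)$, while
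$$\partial_1\partial_2X=\nabla F_wF_v\int\psi_2\Psi_1+\nabla F_vF_w\int\psi_1\Psi_2+o(1)=[F_v,F_w]+o(1).$$

As a function of the state at that instant, the cost has gradient $-p(t_l)+o(1)$ and uniformly bounded second derivatives. The Hessian of $J(u_\alpha)$ at zero is therefore
$$\begin{pmatrix}0&-c(v,w)\\-c(v,w)&0\end{pmatrix}+o(1).$$
It is indefinite, which contradicts the minimality of $u$.

*Step 2. Division of $\Lambda$.*

Let $c(v,w)\neq0$. By Step 1, there are no four non-overlapping intervals on each of which both $v$ and $w$ are used. Cut off from $\Lambda$, from left to right, maximal intervals on which they are not both used. These have positive length, since otherwise both vertices would be used on infinitely many disjoint intervals. Both are used on the union of any two neighbouring pieces, so there are at most seven pieces.

Doing this for all such pairs gives at most $3|V|(|V|-1)$ division points. On each resulting closed interval $\Lambda'$, the set $R$ of used vertices satisfies $c=0$ on $R\times R$.

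*Step 3. The set $R$ has one element.*

By the edge condition, $R$ does not contain both ends of an edge. Hence $u(t)\in R$ almost everywhere on $\Lambda'$. Put
$$G_z=\max_{v\in V}H_v-H_z\ge0,$$
with $n$ equal to its constant value on $\Lambda$. These functions are Lipschitz, and on $\Lambda'$ the maximum is always attained in $R$. Almost everywhere on $\{u=v\}$, the derivative of the maximum equals $\dot H_v$. So (5.1) gives
$$\dot G_z(t)=-c(u(t),z)+o(1). \tag{5.3}$$
In particular, $\dot G_z=o(1)$ for $z\in R$.

Suppose $|R|\ge2$. By connectedness, the closed set $C\subset\Lambda'$ on which at least two vertices of $R$ are maximizers is nonempty. If $C=\Lambda'$, take any $v\in R$ and a density point $t^*$ of $\{u=v\}$. Otherwise take an end point $t^*\in C$ of a component of $\Lambda'\setminus C$, on which $u$ equals a constant $v\in R$. In both cases $t^*$ is a one-sided density point of $\{u=v\}$, and $G_v(t^*)=G_w(t^*)=0$ for some $w\in R\setminus\{v\}$.

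Write $(v+w)/2=\sum_z\gamma_zz$ as a convex combination, with fixed positive weights, of all vertices $z$ of the smallest face containing $v$ and $w$. On $\Lambda'$ we have
$$\sum_z\gamma_zG_z(t)=\tfrac12\big(G_v(t)+G_w(t)\big)\le o(1)|t-t^*| .$$
Hence $0\le G_z(t)\le o(1)|t-t^*|$ for each of these $z$. Integrate (5.3) from $t^*$ to $t$, divide by $t-t^*$, and let $t\to t^*$ from the appropriate side. We obtain $c(v,z)=o(1)$. But one of these vertices $z\in S_l$ is joined to $v$ by an edge, which contradicts the edge condition.

Thus $u$ is bang-bang. Each of the $2L$ intervals $\Lambda$ contains at most $3|V|(|V|-1)+2\le3|V|^2$ of its switchings, and there are no others. □

**Corollary 5.2.** *Assume the refined maximum principle.*

(a) *The edge condition holds if $U$ is a box, at most two switching functions vanish at each interior instant, and at most one vanishes at each of $0$ and $T$.*

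(b) *For rational problems satisfying the edge condition, strong local optimality is decidable.*

*Proof.* (a) By (5.2), we need to consider only edges that contain neither $a_l$ nor $b_l$. Such an edge exists only when $0<l<L$, the face $\operatorname{co}S_l$ is a rectangle, and $a_l,b_l$ are adjacent. It is then $[v,w]$ with $w=v+b_l-a_l$, and
$$c_l(v,w)=c_l(v,b_l)+c_l(a_l,v)>0 .$$

(b) There are finitely many sequences of vertices of the length allowed in Theorem 5.1. For each of them, $J$ is polynomial and $\operatorname{meas}\{u\ne\hat u\}$ is piecewise linear in the switching instants. Tarski's theorem applies. □

**Quadratic growth.** We now drop the edge condition. For each $l$ choose an ordering $v_1,\dots,v_j$ of $S_l\setminus\{a_l,b_l\}$ and numbers $s_0\le\dots\le s_j$, with $s_0=0$ if $l=0$ and $s_j=0$ if $l=L$. Near $t_l$, use the value $a_l$ before $t_l+s_0$, the value $v_i$ on $]t_l+s_{i-1},t_l+s_i[$, and the value $b_l$ after $t_l+s_j$.

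Let $\pi$ denote the collection of orderings. The collection $s$ of all the numbers ranges over a polyhedral cone $\mathcal K$. For small $s\in\mathcal K$ we obtain a control $u_{\pi,s}$, and $|u_{\pi,s}-\hat u|_1$ lies between two positive multiples of $|s|$. The cost is twice continuously differentiable in $s$, and its increment is $O(|s|^2)$ by (2.3). Thus
$$J(u_{\pi,s})=J(\hat u)+\Omega_\pi(s)+o(|s|^2),$$
where $\Omega_\pi$ is a quadratic form.

We call $[t_l-\eta,t_l+\eta]\cap[0,T]$ the $l$-th *window*, and put
$$B_l(u)=\frac12\iint_{t<t'}c_l(u(t),u(t'))\,dt\,dt',$$
where $t$ and $t'$ range over this window.

**Lemma 5.3.** *Let two bang-bang controls $u,u'$ coincide with $\hat u$ outside the windows, and spend equal times at each vertex in each window. Then, uniformly in these controls,*
$$J(u)-J(u')=\sum_l\big(B_l(u')-B_l(u)\big)+O(\eta^3).$$

*Proof.* It suffices to change one window at a time. The flow across a window takes a point $X$ to
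$$X+\int F_{u(t)}(X)\,dt+\iint_{t<t'}\nabla F_{u(t')}(X)F_{u(t)}(X)\,dt\,dt'+O(\eta^3).$$
The single integral and the symmetric part of the double integral depend only on the times spent at the vertices. The remaining part is $\frac12\iint_{t<t'}[F_{u(t)},F_{u(t')}](X)\,dt\,dt'$, which is $O(\eta^2)$. Finally, $X=(t_l,\hat x(t_l))+O(\eta)$, and the gradient of the cost with respect to the state at the end of the window is $-p(t_l)+O(\eta)$. □

**Theorem 5.4.** *Assume the refined maximum principle. Then $\hat u$ has quadratic growth if and only if $\Omega_\pi(s)>0$ for all $\pi$ and all nonzero $s\in\mathcal K$. For rational problems this is decidable.*

*Proof.* Necessity is immediate, and decidability follows from Tarski's theorem.

Suppose that the forms are positive and quadratic growth fails. By Lemma 2.2, there is a sequence of bang-bang controls $u$ with $0<d=|u-\hat u|_1\to0$ and $J(u)\le J(\hat u)+o(d^2)$. By (2.3), $\int_0^T\Delta(t,u(t))dt=O(d^2)$.

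Take $\eta=d^{3/4}$. Consider the instants outside the windows at which $u\ne\hat u$, together with the instants in each window $l$ at which $u\notin S_l$. There $\Delta(t,u(t))\ge(\text{const})\eta$, so they form a set of measure $O(d^{5/4})$. Replace $u$ by $\hat u$ on this set. By (2.3), the cost increases by at most $O(d^{9/4})$, and $|u-\hat u|_1$ changes by $o(d)$. We keep the notation $u$.

In each window, move all arcs with value $a_l$ to the left end, and then all arcs with value $b_l$ to the right end, by interchanges of adjacent arcs. Changing the order $v,w$ into $w,v$ for arcs of lengths $h,h'$ adds $hh'c_l(w,v)$ to $B_l$. By (5.2), all our interchanges increase $B_l$. For $0<l<L$ the total increase is at least $c_l(a_l,b_l)N_l$, where $N_l$ is the measure of the set of pairs $t<t'$ in the window with $u(t)=b_l$ and $u(t')=a_l$. Put $N_0=N_L=0$.

Next fix another vertex $v\in S_l$. Since $c_l(v,v)=0$, the number $B_l$ is an affine function of the lengths of the arcs with value $v$. So we can concentrate their total length in one of these arcs without decreasing $B_l$. Doing this for each $v$ in turn, we arrive at a control $u_{\pi,s}$ with $s=O(\eta)$. Since $\eta^3=o(d^2)$, Lemma 5.3 gives
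$$J(u)-J(\hat u)\ge(\text{const})\Big(|s|^2+\sum_lN_l\Big)-o(d^2).$$
Hence $s=o(d)$ and $N_l=o(d^2)$.

In each window, $u$ spends time $s_j-s_0=o(d)$ at vertices other than $a_l,b_l$. For $0<l<L$, let $\tau_a$ be the time it spends in the window at $a_l$ after $t_l$, and $\tau_b$ the time it spends there at $b_l$ before $t_l$. The total time at $a_l$ was preserved, so
$$|\tau_a-\tau_b|\le|s_0|+s_j-s_0=o(d).$$
Also $\tau_a\tau_b\le N_l=o(d^2)$. Thus $\tau_a+\tau_b=o(d)$. We conclude that $|u-\hat u|_1=o(d)$, a contradiction. □

## 6. Illustrative examples

In both examples $m=3$, the control $\hat u$ is given by (3.1), and $I$ is given by (3.2).

**Example 1.** The edge condition cannot be omitted from Theorem 5.1, whatever bound is put on the number of switchings. Let
$$J=I+E^2-r^8,\qquad r=y_1(2)-y_3(2),\qquad E=\int_0^2(u_1-u_3)(2y_2-y_1-y_3)^2dt .$$
The refined maximum principle holds by Lemma 3.1(b). A block control with $u_2=\frac12$ on its block gives $J=-r^8$. So $\hat u$ is not a strong local minimizer.

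Now fix $N$. Suppose that $J(u)<0$ for a bang-bang control $u$ near $\hat u$ with at most $N$ switchings. Then $r\ne0$, $I<r^8$ and $|E|<r^4$. The control $\tilde u$ of Lemma 3.1(a) has length $\tilde r=r+O(r^4)$, and $E(\tilde u)=O(r^4)$. On the other hand, $2\tilde y_2-\tilde y_1-\tilde y_3$ has constant slope $1$ or $-1$ on a subinterval of the block of length $\tilde r/(N+1)$. Hence
$$E(\tilde u)\ge\frac{\tilde r^{\,3}}{12(N+1)^3},$$
which is a contradiction for small $r$. Thus, for every $N$, the control $\hat u$ is a local minimizer among bang-bang controls with at most $N$ switchings.

**Example 2.** For a double switching it is enough to move the switching instants of the two components independently [14]. Under the refined maximum principle, this is false for a triple switching. Let
$$J=I-\frac12I_{22}+\frac1{20}\sum_{j=1}^3(y_j(2)-1)^2 .$$
By (3.4), the refined maximum principle holds with $\sigma(t)=|t-1|/2$. If each $u_j$ switches once from $0$ to $1$, at the instant $1+s_j$, then $I_{22}=0$ and $J\ge|s|^2/20$, in whatever order the switchings occur.

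Now take the successive values
$$(0,0,0),\quad(1,1,0),\quad(1,0,0),\quad(1,1,1),$$
with switchings at $1$, $1+r/2$ and $1+r$. This is one of the controls tested in Theorem 5.4. It gives $I=0$, $I_{22}=r^2/4$ and
$$J=-\frac{r^2}8+\frac1{20}\Big(\frac{r^2}4+r^2\Big)=-\frac{r^2}{16}.$$
So $\hat u$ is a weak local minimizer, and the cost grows quadratically in the three switching instants, but $\hat u$ is not a strong local minimizer.
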